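# ON EXACT LOCAL MINIMAX RISK AND OPTIMAL SENSOR DESIGN FOR IDENTIFYING A DIFFUSION COEFFICIENT FROM SEVERAL EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification of the function $q$ in $\nabla\cdot(q\nabla u)=g$, in dimension $d\geq3$, from point values of the states of several experiments observed in Gaussian noise. The inputs are smooth and the sources are nonnegative. The coefficient is known near the boundary, and ranges over a shrinking part of a Sobolev ball of integer order $s>d/2+2$ about a smooth nominal value. We determine the exact asymptotic minimax $L^2$ risk over all estimators and all sequential rules for placing sensors, and we find the optimal sensor density. For three or more experiments, the result holds under a transversality condition which is generic and allows the Jacobian of the states to vanish. For two experiments with independent gradients, the risk depends on their Lie bracket: the constant in the required sample size is halved when the gradients span an almost everywhere nonintegrable plane field rather than an integrable one. A two-stage least squares algorithm comes arbitrarily close to the bound.

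**Key words:** identification, distributed parameter system, experimental design, least squares, minimax risk, Lie bracket.

**1. Introduction.** The diffusion coefficient of a heterogeneous medium can seldom be measured directly. It is inferred by applying several inputs and reading the resulting states at finitely many points. The experimenter must decide where to take the readings, how to divide them among the inputs, and how many to take. Two examples show what is at stake.

EXAMPLE 1. The steady hydraulic head in a porous medium $\Omega$ satisfies
$$\nabla\cdot(q\nabla u)=g\ \text{ in }\Omega,\qquad u=b\ \text{ on }\partial\Omega, \tag{1.1}$$
where $q$ is the conductivity. Each pair $(g,b)$ is one experiment. A variation of $q$ across the streamlines is much harder to detect than a variation along them. Thus the value of a reading in one experiment depends on the streamlines of all the others.

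EXAMPLE 2. Let (1.1), with $g=0$, describe heat conduction in a three-dimensional body whose conductivity is close to 1. Two experiments are run, with boundary temperatures $x_1$ and $x_2+tx_1x_3$. For small $t\neq0$, the states hardly differ from those of the obvious choice $t=0$. We shall see that, in the limit of high accuracy, the obvious choice needs about twice as many observations.

For finitely many unknown parameters, Banks and Fitzpatrick (1990) established the large sample theory of least squares identification. Yin and Fitzpatrick (1992) studied invariance principles for the same estimators, in order to learn how much data a given accuracy requires. Sensor design in that setting rests on the information matrix (Uciński, 2005). For an unknown function, Bayesian design criteria have been optimized numerically (Alexanderian et al., 2016).

The statistical theory of (1.1) with an unknown function has concentrated on orders of magnitude. For one experiment, Nickl, van de Geer and Wang (2020) and Wang (2026) obtain squared errors of order $n^{-(2s-2)/(2s+d+2)}$. Reiß and Wang found the minimax rate up to logarithms on local Hölder–Zygmund classes, as reported in Liu, Chang and Hu (2026), who treat linear functionals. Nickl and Paternain (2021) showed that even smooth functionals can have zero Fisher information. Reconstruction from several states is usually studied under nonvanishing Jacobian conditions (Bal and Uhlmann, 2013).

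An order of magnitude does not determine a sample size, and it cannot rank two positive sensor densities. Both tasks need the exact risk. Exact risks are known for signals in white noise (Pinsker, 1980), for linear inverse problems (Golubev and Khasminskii, 1999; Cavalier and Tsybakov, 2002), and for regression with sequential design (Efromovich, 2007). We know of no such result for (1.1). There the dependence on $q$ is nonlinear, and the linearized problem need not be elliptic.

In this work we find the exact local risk and the optimal design for $d\geq3$, under the assumptions of Section 2. The design problem reduces to a finite-dimensional convex problem at each point of the domain, and no sequential rule improves asymptotically on its solution. We use Pinsker's filter and prior. The main new step computes the variance of a least squares estimator as the energy of a flow along the gradients of the states, without a parametrix. This step was suggested by the flow criterion for transience of random walks (Lyons, 1983).

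Section 2 formulates the problem and states the main theorem. Section 3 proves the lower bound. The algorithm is given in Section 4 and its variance is computed in Section 5. Section 6 treats generic inputs and sample sizes.

Throughout, a prime denotes transposition, $\|\cdot\|$ is the $L^2$ norm, and $\hat f$ is the Fourier transform, except that $\hat q$ and $\hat u$ are estimators. The letters $C,c$ denote positive constants which may change from line to line. Surface measure on the unit sphere $S^{d-1}$ is $d\omega$, and $|S^0|=2$.

**2. The identification and design problem.** Let $\Omega\subset\mathbf R^d$ be a bounded connected open set with smooth boundary. Let $U$ be a nonempty open set with $\bar U\subset\Omega$. For $1\leq i\leq r$, let $u_i(\cdot,q)$ solve (1.1) with inputs $(g_i,b_i)$. We observe
$$Y_k=u_{i_k}(x_k,q)+\varepsilon_k,\qquad 1\leq k\leq n. \tag{2.1}$$
A *scheme* chooses each setting $(i_k,x_k)\in\{1,\dots,r\}\times\Omega$ from the earlier data, possibly at random, and ends with an estimator $\hat q$. A *design density* is a vector $p=(p_1,\dots,p_r)$ of nonnegative functions with $\sum_i\int_\Omega p_i=1$. It is *regular* if each $p_i$ is continuous and positive on $\bar\Omega$.

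Fix a nominal coefficient $q_0$ and a radius $\rho>0$. With $|h|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat h|^2d\xi$, the admissible set and the minimax risk are
$$Q_\delta=\{q_0+h:\ h\in H^s_0(U),\ |h|_s\leq\rho,\ \|h\|\leq\delta\},$$
$$R_n(\delta)=\inf_{\text{schemes}}\ \sup_{q\in Q_\delta}E_q\|\hat q-q\|_{L^2(U)}^2 .$$
We write $R_n(\delta,p)$ for the same quantity when the settings are i.i.d. with density $p$.

Let $X_i=\nabla u_i(\cdot,q_0)$, and let $\mu_1\geq\mu_2\geq\cdots$ be the singular values of the matrix $X=(X_1,\dots,X_r)$. We make the following assumptions.

(A1) The $\varepsilon_k$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$.

(A2) We have $d\geq3$, and $s>d/2+2$ is an integer. The functions $q_0,g_i$ belong to $C^\infty(\bar\Omega)$, and $b_i\in C^\infty(\partial\Omega)$. Moreover, $q_0>0$ and $g_i\geq0$ on $\bar\Omega$.

(A3) We have $\mu_2>0$ on $\bar U$, and one of the following holds.

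- (I) $r\geq3$, and at each point of $\bar U$ where $\mu_3=0$, some $3\times3$ minor of $X$ has a nonzero gradient.
- (II) $r=2$, and $[X_1,X_2]\notin\operatorname{span}(X_1,X_2)$ almost everywhere in $U$.
- (III) $r=2$, and $[X_1,X_2]\in\operatorname{span}(X_1,X_2)$ everywhere in $U$.

REMARK: Experiments without sources are allowed. Case (I), including the condition on $\mu_2$, is generic by Theorem 6.1. For two independent analytic fields on a connected $U$, either (II) or (III) holds.

For $\alpha\in[0,\infty)^r$, define in case (I)
$$\gamma(x,\alpha)=\int_{S^{d-1}}\frac{d\omega}{\sum_i\alpha_i(\omega\cdot X_i(x))^2},\qquad \Lambda_n=1. \tag{2.2}$$
In the other cases, put $\theta=1/2$ for (II) and $\theta=1$ for (III), and define
$$\gamma(x,\alpha)=\frac{2\pi\theta\,|S^{d-3}|}{\sqrt{\alpha_1\alpha_2}\,|X_1(x)\wedge X_2(x)|},\qquad \Lambda_n=\frac{\log n}{2s+d+2}. \tag{2.3}$$
Let $\gamma^*(x)$ be the minimum of $\gamma(x,\cdot)$ over probability vectors, and let $\alpha^*(x)$ be a measurable minimizer. Set
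$$\mathcal I(p)=(2\pi)^{-d}\int_Uq_0^2\,\gamma(x,p(x))\,dx,\qquad \mathcal I^*=(2\pi)^{-d}\Big(\int_Uq_0\sqrt{\gamma^*}\,dx\Big)^2 .$$
Since $\gamma(x,\cdot)$ is homogeneous of degree $-1$, the Cauchy–Schwarz inequality gives $\mathcal I(p)\geq\mathcal I^*$. Equality holds for
$$p_i^*=\alpha_i^*\,q_0\sqrt{\gamma^*}\,1_U\Big/\int_Uq_0\sqrt{\gamma^*}\,dx. \tag{2.4}$$
Finally, with $\beta=d+2$, let
$$\mathcal P_n(\mathcal I)=\frac1\beta\big((2s+\beta)\rho^2\big)^{\frac{\beta}{2s+\beta}}\Big(\frac{s}{s+\beta}\cdot\frac{\sigma^2\mathcal I\Lambda_n}{n}\Big)^{\frac{2s}{2s+\beta}} .$$

**Theorem 2.1.** *Under* (A1)–(A3),
$$\lim_{\delta\to0}\liminf_{n\to\infty}\frac{R_n(\delta)}{\mathcal P_n(\mathcal I^*)}=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{R_n(\delta)}{\mathcal P_n(\mathcal I^*)}=1 .$$
*For every regular $p$, the same holds with $R_n(\delta,p)$ and $\mathcal I(p)$ in place of $R_n(\delta)$ and $\mathcal I^*$.*

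The theorem follows from Theorems 3.4 and 5.5. In both proofs, $\mathcal I$ stands for $\mathcal I^*$ or $\mathcal I(p)$, $\nu_n=\sigma^2\mathcal I\Lambda_n/n$, and $m(t)=(1-t^s)_+$. The cutoff frequency $N$ is defined by
$$\nu_nN^{2s+\beta}\int_0^1m(1-m)\,t^{\beta-1}dt=\rho^2. \tag{2.5}$$
Evaluating the integrals gives
$$\mathcal P_n(\mathcal I)=\nu_nN^\beta\int_0^1m\,t^{\beta-1}dt=\rho^2N^{-2s}+\nu_nN^\beta\int_0^1m^2t^{\beta-1}dt. \tag{2.6}$$
Each term is a constant multiple of $N^{-2s}$. In cases (II) and (III), $\log N\sim\Lambda_n$.

The next lemma collects some preliminary facts. Part (2) adapts a weighted estimate of Ito and Kunisch (1994); see also Richter (1981).

**Lemma 2.2.** *There are $\delta_0>0$ and a smooth open set $V$, with $\bar U\subset V$ and $\bar V\subset\Omega$, such that the following hold uniformly in $q\in Q_{\delta_0}$.*

(1) *$q\geq c$, $\|u_i(\cdot,q)\|_{H^{s+1}}\leq C$, and $\mu_2(\cdot,q)\geq c$ on $V$. As $\delta\to0$, $q\to q_0$ in $C^2$ and $u_i(\cdot,q)\to u_i(\cdot,q_0)$ in $C^3$, uniformly on $Q_\delta$.*

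(2) *$\|v\|^2\leq C\sum_i\|\nabla\cdot(v\nabla u_i(\cdot,q))\|^2$ for $v\in H_0^1(V)$.*

(3) *In case* (I), *$|\{x\in U:\mu_3(x,q)\leq t\}|\leq Ct$ for $t>0$.*

*Moreover, $0<\mathcal I^*\leq\mathcal I(p)<\infty$ for regular $p$, and $\mathcal I^*$ is the infimum of these values.*

*Proof.* The $H^{s+1}$ bound is elliptic regularity for coefficients bounded in $H^s$ with $s>d/2+1$ (see Nickl, van de Geer and Wang, 2020). The rest of (1) follows from the energy estimate and interpolation.

For (2), put $f_i=e^{-u_i}/q$. Integration by parts and (1.1) give
$$\sum_i\int\nabla\cdot(v\nabla u_i)\,f_iv=\frac12\sum_i\int v^2f_i\big(|\nabla u_i|^2+g_i/q\big)\geq c\|v\|^2 .$$

For (3), cover $\bar U$ by finitely many balls on each of which either $\mu_3$, or a fixed directional derivative of a fixed $3\times3$ minor, stays away from zero. This persists on $Q_{\delta_0}$ by (1). Every such minor is at most $C\mu_3$ in absolute value, so (3) follows.

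Integrating first in $(\xi_1,\xi_2)$, we have
$$\int_{\mathbf R^d}\frac{e^{-|\xi|^2}d\xi}{\xi_1^2+\xi_2^2+\mu^2\xi_3^2}\leq C\log(2+1/\mu). \tag{2.7}$$
Hence $\gamma(x,(1,\dots,1))\leq C\log(2+1/\mu_3)$ in case (I), and this is integrable by (3). In the other cases it is bounded. Clearly $\gamma^*\geq c$. To approximate $p^*$, mollify it and mix it with a small multiple of the uniform design. Dominated convergence proves the last assertion. □

**3. A lower bound for sequential schemes.** We construct a Gaussian prior from localized waves. Fix $\varkappa\in(0,1)$ and $\eta\in(0,1/2)$ with $(1-\eta)^d>\varkappa$. Constants in this section may depend on $\eta$. Choose a length $\ell$ and an angular resolution $\varpi$ by
$$\text{(I)}\ \ \ell=N^{-1/2},\ \varpi=\eta;\qquad \text{(II)}\ \ \ell=N^{-1/2},\ \varpi=N^{\eta-1/2};\qquad \text{(III)}\ \ \ell=\frac1{\log N},\ \varpi=N^{\eta-1}.$$
In every case $1/(N\ell)=o(\varpi)$. In the first two cases, also $\ell=o(\varpi)$.

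Let $C_z$, with centers $z$, be the cubes of a grid of side $\ell$ which lie in $U_\eta=\{x\in U:\operatorname{dist}(x,\partial U)>\eta\}$. In cases (I) and (II), put $\Phi_z(x)=x-z$. In case (III), cover $\bar U_\eta$ by finitely many Frobenius charts $\Phi$, and put $\Phi_z=D\Phi(z)^{-1}(\Phi-\Phi(z))$. Then $D\Phi_z(z)$ is the identity, all derivatives of $\Phi_z$ are bounded uniformly in $z$, and in case (III)
$$D\Phi_z(x)X_i(x)\in\operatorname{span}(X_1(z),X_2(z)),\qquad x\in C_z. \tag{3.1}$$

Take $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\leq\chi\leq1$ and $\chi=1$ on the concentric cube of side $1-\eta$. Let $\chi_z=\chi(\Phi_z/\ell)$, which is supported in $C_z$ for large $n$, and let $\ell_1=(1-\eta)\ell$. The frequencies to be used are
$$\xi\in(2\pi/\ell_1)\mathbf Z^d,\qquad \eta N\leq|\xi|<N .$$
With $\omega=\xi/|\xi|$, define
$$\lambda_i(z,\omega)=(\omega\cdot X_i(z))^2+\eta|X(z)'\omega|^2+\varpi^2 .$$
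Write $L_0=\nabla\cdot(q_0\nabla)$. The linearized response $w_i[h]$ is the solution of $L_0w=-\nabla\cdot(hX_i)$ with zero boundary values.

**Lemma 3.1.** *For every fixed $K$, uniformly in $z,\xi$ and on $\Omega$,*
$$\big|w_i[\chi_ze^{\mathrm i\xi\cdot\Phi_z}]\big|^2\leq(1+o(1))\frac{\lambda_i(z,\omega)}{q_0(z)^2|\xi|^2}\,1_{C_z}+O(N^{-K}).$$

*Proof.* Say that $a\in C_c^\infty(C_z)$ has size $\kappa$ if $|\partial^ja|\leq C_j\kappa\ell^{-|j|}$ for all multi-indices $j$. With $\Theta=\xi\cdot\Phi_z$, the equation is $L_0w=-ae^{\mathrm i\Theta}$, where
$$a=\mathrm i\chi_z\,\xi\cdot X_i(z)+\mathrm i\chi_z\,\xi\cdot(D\Phi_zX_i-X_i(z))+\nabla\cdot(\chi_zX_i).$$
Put $\kappa=|\xi|\lambda_i^{1/2}$. The third term has size $1/\ell=o(\kappa)$. The second has size $N\ell$ in cases (I) and (II), and size $\ell|X(z)'\xi|$ in case (III), by (3.1). These are also $o(\kappa)$. Thus $a$ has size $\kappa$, and $|a|\leq(1+o(1))\kappa$.

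Let $v=a/(q_0|\nabla\Theta|^2)$. Then $w-ve^{\mathrm i\Theta}$ solves the same problem with $a$ replaced by
$$2\mathrm iq_0\nabla\Theta\cdot\nabla v+\mathrm i(L_0\Theta)v+L_0v,$$
which has size $\kappa/(N\ell)$. Since $N\ell\geq N^{1/2}$, finitely many repetitions leave a right side of order $N^{-K}$. The maximum principle bounds its contribution by $CN^{-K}$. Finally, $q_0|\nabla\Theta|^2=(1+o(1))q_0(z)|\xi|^2$ on $C_z$. □

We describe an allocation of sensors by numbers $y_{z,i}\geq0$, where $n\ell^dy_{z,i}$ is the expected number of readings of experiment $i$ in $C_z$. For arbitrary schemes, $y$ ranges over $\mathcal Y=\{y\geq0:\sum\ell^dy_{z,i}\leq1\}$. For a fixed density $p$, let $\mathcal Y$ consist of the single point $y_{z,i}=\ell^{-d}\int_{C_z}p_i$. Define
$$I_{z,\xi}(y)=\frac{n\sum_i(y_{z,i}+\eta)\lambda_i(z,\omega)}{(1-\eta)^{d+1}\sigma^2q_0(z)^2|\xi|^2},$$
$$\nu(y)=\frac{(1-\eta)^{2d+1}\sigma^2}{(2\pi)^dn}\sum_z\ell^dq_0(z)^2\int_{S^{d-1}}\frac{d\omega}{\sum_i(y_{z,i}+\eta)\lambda_i(z,\omega)} .$$

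**Lemma 3.2.** *For continuous $f\geq0$, not identically zero on $[\eta,1]$, uniformly in $y$,*
$$\sum_{z,\xi}\frac{f(|\xi|/N)}{I_{z,\xi}(y)}=(1+o(1))\,\nu(y)N^\beta\int_\eta^1f(t)t^{\beta-1}dt. \tag{3.2}$$
*If $\eta$ is small enough, then $\inf_{\mathcal Y}\nu(y)\geq\varkappa\nu_n$ for all large $n$.*

*Proof.* The function $\lambda_i^{1/2}$ is Lipschitz in $\omega$ and at least $\varpi$. Over one lattice cell, $\omega$ changes by $O(1/(N\ell))=o(\varpi)$. Hence $I_{z,\xi}(y)$ changes by a factor $1+o(1)$. We may therefore replace each sum over $\xi$ by $(\ell_1/2\pi)^d$ times an integral, and polar coordinates give (3.2).

For a probability vector $\alpha$, let $\gamma_n(z,\alpha)=\Lambda_n^{-1}\int d\omega/\sum_i\alpha_i\lambda_i$. In case (I), this does not depend on $n$. In the other cases the denominator is
$$\sum_i(\alpha_i+\eta)(\omega\cdot X_i)^2+\varpi^2 .$$
Integrating in the two directions normal to the subsphere $\{X'\omega=0\}$ shows that
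$$\gamma_n(z,\alpha)\to(1-\eta/\theta)\,\gamma\big(z,(\alpha_1+\eta,\alpha_2+\eta)\big)$$
uniformly. In all cases, the limit $\gamma^\eta$ is continuous and increases to $\gamma$ as $\eta\downarrow0$. By compactness, $\min_\alpha\gamma^\eta$ increases to $\gamma^*$.

Put $y_z=\sum_i(y_{z,i}+\eta)$, so that $\sum_z\ell^dy_z\leq1+r\eta|U|$. By the Cauchy–Schwarz inequality, the sum in $\nu(y)$ is at least
$$\Lambda_n\sum_z\frac{\ell^dq_0(z)^2\min_\alpha\gamma_n}{y_z}\geq\frac{\Lambda_n}{1+r\eta|U|}\Big(\sum_z\ell^dq_0(z)\big(\min_\alpha\gamma_n\big)^{1/2}\Big)^2 .$$
Let $n\to\infty$ and then $\eta\to0$. This proves the claim for $\mathcal I^*$. For fixed $p$, take the same two limits directly in the Riemann sum defining $\nu(y)$. □

Write $j=(z,\xi)$ and $m_j=m(|\xi|/N)$. Let $y^*$ minimize $\sum_jm_j^2/I_j(y)$ over $\mathcal Y$. Put $I_j^*=I_j(y^*)$ and $D=\nu(y^*)/(\varkappa\nu_n)\geq1$. Our prior is $h=\sum_jc_jh_j$, where
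$$h_j=\ell_1^{-d/2}\chi_z\,\big(\cos(\xi\cdot\Phi_z)+\sin(\xi\cdot\Phi_z)\big)$$
and the $c_j$ are independent centered normal variables with variances
$$\tau_j=\frac{m_j}{(1-m_j)DI_j^*}.$$

**Lemma 3.3.** *We have $\sup_xEh(x)^2\leq CN^{-2s}$ and $P(|h|_s\leq\rho)\to1$. In the linear model*
$$Y_k=u_{i_k}(x_k,q_0)+w_{i_k}[h](x_k)+\varepsilon_k, \tag{3.3}$$
*every scheme under consideration has Bayes risk at least*
$$(1-o(1))\,\varkappa\nu_nN^\beta\int_\eta^1m\,t^{\beta-1}dt .$$

*Proof.* We have $\tau_j\leq CN^2/(n\sum_i\lambda_i)$. Summing over $\xi$ as in Lemma 3.2 gives $Eh(x)^2\leq CN^\beta\Lambda_n/n\leq CN^{-2s}$. Also $\tau_j\leq CN^4/n$, so $N^{2s}\max_j\tau_j\leq CN^{2-d}\to0$.

In the coordinates $\Phi_z$, the $h_j$ belonging to $C_z$ are orthonormal on the cube of side $\ell_1$. Parseval's identity and the Leibniz rule give, for all real $a_j$,
$$\Big\|\sum a_jh_j\Big\|^2\geq(1-o(1))\sum a_j^2,\qquad \Big|\sum a_jh_j\Big|_s^2\leq CN^{2s}\sum a_j^2, \tag{3.4}$$
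and
$$|h_{z,\xi}|_s^2+|h_{z,-\xi}|_s^2\leq(2+o(1))(1-\eta)^{-d}|\xi|^{2s}.$$
By (3.2) and (2.5), $E|h|_s^2\leq(\varkappa+o(1))(1-\eta)^{-d}\rho^2$, which stays below $\rho^2$ by a fixed amount. The largest eigenvalue of the Gaussian quadratic form $|h|_s^2$ tends to zero by (3.4). Hence so does its variance, and the second claim follows.

In (3.3), the rule for choosing settings contributes no factor depending on $h$ to the likelihood. The posterior of $(c_j)$ is therefore normal, and its precision matrix has diagonal entries
$$\tau_j^{-1}+\sigma^{-2}\sum_kw_{i_k}[h_j](x_k)^2 .$$
Each posterior variance is at least the reciprocal of the corresponding entry. The average of $w_i[h_{z,\xi}]^2$ and $w_i[h_{z,-\xi}]^2$ is $\ell_1^{-d}$ times the quantity in Lemma 3.1. By that lemma, (3.4) and Jensen's inequality, the Bayes risk is at least
$$(1-o(1))\sum_j\big(\tau_j^{-1}+DI_j(y)\big)^{-1}$$
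for some $y\in\mathcal Y$. The term $\eta$ in $I_j$ absorbs the remainder $O(N^{-K})$.

By convexity,
$$\big(\tau_j^{-1}+DI_j(y)\big)^{-1}\geq\frac{m_j}{DI_j^*}-\frac{m_j^2\,(I_j(y)-I_j^*)}{D\,(I_j^*)^2}.$$
The last fractions have a nonpositive sum, because $I_j$ is affine and $y^*$ is a minimizer over a convex set. Now apply (3.2) with $f=m$. □

**Theorem 3.4.** *Under* (A1)–(A3), *for every $\delta\in(0,\delta_0]$ and every regular $p$,*
$$\liminf_n\frac{R_n(\delta)}{\mathcal P_n(\mathcal I^*)}\geq1,\qquad \liminf_n\frac{R_n(\delta,p)}{\mathcal P_n(\mathcal I(p))}\geq1 .$$

*Proof.* For $q=q_0+h\in Q_\delta$, put $v=u_i(\cdot,q)-u_i(\cdot,q_0)$. Then
$$L_0v=-\nabla\cdot(h\nabla u_i(\cdot,q)),\qquad L_0(v-w_i[h])=-\nabla\cdot(h\nabla v).$$
The Dirichlet solution of $L_0w=\nabla\cdot F$ satisfies $\|\nabla w\|_{L^a}\leq C_a\|F\|_{L^a}$ for $1<a<\infty$. Using this with $a=4d$ and $a=2d$, and then the Sobolev embedding, we obtain
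$$\|v-w_i[h]\|_\infty\leq C\|h\|_{L^{4d}}^2 .$$
By the chain rule for relative entropy, the laws of the data in (2.1) and (3.3) differ in total variation by at most $C\sqrt n\|h\|^2_{L^{4d}}$, for every scheme. By Lemma 3.3, the prior mean of this bound is $O(\sqrt nN^{-2s})$. It tends to zero because $2s>\beta$.

Fix $K$, and let $\mathcal G=\{|h|_s\leq\rho,\ \|h\|\leq KN^{-s}\}$. For large $n$, this event implies $q_0+h\in Q_\delta$. Since $E\|h\|^4\leq CN^{-4s}$, we have $P(\mathcal G^c)\leq CK^{-4}+o(1)$.

Project $\hat q-q_0$ onto the ball of radius $KN^{-s}$ in $L^2(U)$. On $\mathcal G$, this does not increase the loss, and it bounds the loss by $4K^2N^{-2s}$. Passing from (2.1) to (3.3) thus changes the integrated risk on $\mathcal G$ by $o(N^{-2s})$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $(CK^{-2}+o(1))N^{-2s}$ to the risk in (3.3). Apply Lemma 3.3 and (2.6), and let $n\to\infty$, $K\to\infty$, $\eta\to0$ and $\varkappa\to1$, in this order. □

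**4. A two-stage least squares algorithm.** Fix a regular density $p$, and draw the settings independently from it. In Sections 4 and 5, the noise need only be i.i.d. with mean zero and variance $\sigma^2$.

We use a real radial kernel $\phi\in C_c^\infty(\mathbf R^d)$ satisfying
$$|1-\hat\phi(\xi)|\leq\min(|\xi|^s,C|\xi|^{s+1}). \tag{4.1}$$
It can be chosen with $\int_0^\infty\hat\phi(t)^2t^{\beta-1}dt$ arbitrarily close to $\int_0^1m^2t^{\beta-1}dt$. Indeed, approximate $m(|\xi|)$ by a smooth compactly supported radial $m_0$ which equals 1 near zero and satisfies $|1-m_0|\leq(1-\eta)|\xi|^s$ for a small $\eta>0$. Truncate its inverse Fourier transform far out, and restore the moments of order at most $s$ with small radial bumps. This changes the transform by at most $\eta|\xi|^s$, and changes the kernel arbitrarily little in $H^1$.

Write $\phi_N=N^d\phi(N\cdot)$. Fix a large number $A$, and let $S$ and $P$ be convolution with $\phi_N$ and $\phi_{AN}$, respectively. Constants may depend on $\phi$ and $p$. They depend on $A$ only when written $C_A$.

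*First stage.* With $n_0=\lceil n/\log n\rceil$, form
$$\bar u_i=\frac1{n_0}\sum_{k\leq n_0,\ i_k=i}\frac{Y_k}{p_i(x_k)}\,\phi_N(\cdot-x_k).$$
Let $\tilde q=q_0+\tilde h$ be a measurable minimizer of $\sum_i\|u_i(\cdot,q)-\bar u_i\|^2_{L^2(V)}$ over the compact set $Q_\delta$. Write
$$\tilde u_i=u_i(\cdot,\tilde q),\quad \tilde X_i=\nabla\tilde u_i,\quad \tilde L=\nabla\cdot(\tilde q\nabla),\quad \mathcal T_iv=\nabla\cdot(v\tilde X_i),\quad\mathcal T=(\mathcal T_1,\dots,\mathcal T_r).$$

*Second stage.* On $V$, form
$$\hat u_i=P\tilde u_i+\frac1{n-n_0}\sum_{k>n_0,\ i_k=i}\frac{Y_k-\tilde u_i(x_k)}{p_i(x_k)}\,\phi_{AN}(\cdot-x_k),\qquad F_i=Pg_i-\tilde L\hat u_i .$$
Let $G:L^2(V)\to L^2(\Omega)$ be the adjoint of $f\mapsto(\tilde LPf)|_V$, so that $\|G\|\leq CA^2N^2$. Define a self-adjoint operator $W$ on $L^2(V)^r$ by
$$\langle WJ,J\rangle=\sum_i\int_\Omega\frac{(GJ_i)^2}{p_i}+A^{-2}N^4\|J\|^2. \tag{4.2}$$
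Let $\mathcal H\subset L^2(V)$ be the closure of $C_c^\infty(V)$ in the graph norm of $\mathcal T$. By Lemma 2.2(2), $\mathcal T$ is injective on $\mathcal H$ and has closed range. Let $\mathcal RF$ be the minimizer over $v\in\mathcal H$ of
$$\langle W^{-1}(F-\mathcal Tv),F-\mathcal Tv\rangle .$$
The estimator is
$$\hat q=q_0+S(\tilde h+\mathcal RF). \tag{4.3}$$

The second stage is a weighted equation error method; compare the plug-in estimators of Wang (2026). Since $A^{-2}N^4\leq W\leq CA^4N^4$, we have $\|\mathcal R\|\leq CA^3$.

**Lemma 4.1.** *Let $e_i=\hat u_i-Pu_i(\cdot,q)$. Then $\hat q-q=\mathsf b-S\mathcal R\tilde Le$, where $\mathsf b$ depends on the data only through the first stage. Uniformly in $q\in Q_\delta$,*
$$E\|\mathsf b\|^2\leq\big(\rho+CA^{3-s}+o(1)\big)^2N^{-2s}.$$

*Proof.* Write $q=q_0+h$ and $u_i=u_i(\cdot,q)$. Let
$$\zeta=N^{-1}+\Big(\sum_i\|\tilde u_i-u_i\|_{L^2(V)}\Big)^{1/(s+1)},$$
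which is bounded. The estimator $\bar u_i$ has bias $O(N^{-s-1})$ and integrated variance $O(N^d/n_0)$. The minimizing property of $\tilde q$ therefore gives
$$E\zeta^{2s+2}\leq CN^{-2s-2}\log n. \tag{4.4}$$
By interpolation, $\tilde u_i-u_i$ and $Pu_i-\tilde u_i$ are $O(\zeta^{s+1-j})$ in $H^j(V)$ for $j=1,2$.

Since $\mathcal T_i(q-\tilde q)=\nabla\cdot(q\nabla(\tilde u_i-u_i))$, Lemma 2.2(2) yields $\|q-\tilde q\|\leq C\zeta^{s-1}$. Thus $v=Ph-\tilde h\in\mathcal H$ satisfies $\|v\|\leq C\zeta^{s-1}$ and $\|v\|_{H^s}\leq C$. As $s>d/2+2$ and $s\geq4$, interpolation gives $\|v\|_\infty\leq C\zeta^{3/2}$ and $\|\nabla v\|_\infty\leq C\zeta^{1/2}$. Consequently,
$$\|\nabla\cdot(v\nabla(Pu_i-\tilde u_i))\|\leq C\zeta^{s+1/2}. \tag{4.5}$$

Next, (4.1) and smoothness imply $|\nabla\hat\phi(\xi)|\leq C|\xi|^{s-1}$. For $|\xi_2|\leq|\xi_1|$, it follows that
$$|\xi_1+\xi_2|\,\Big|\hat\phi\Big(\frac{\xi_1+\xi_2}{AN}\Big)-\hat\phi\Big(\frac{\xi_1}{AN}\Big)\hat\phi\Big(\frac{\xi_2}{AN}\Big)\Big|\leq C(AN)^{-s}|\xi_1|^s|\xi_2| .$$
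Cut off $q$ and $\nabla u_i$ outside a neighborhood of $\bar V$. Both are bounded in $H^s$, and $\int|\xi||\hat f|\leq C\|f\|_{H^s}$. Young's inequality then gives
$$\|\nabla\cdot(P(q\nabla u_i)-Pq\,\nabla Pu_i)\|_{L^2(V)}\leq C(AN)^{-s}. \tag{4.6}$$

Now $Pg_i=\nabla\cdot P(q\nabla u_i)$ and $Pq-\tilde q=v+(Pq_0-q_0)$. The last difference is $O((AN)^{-s})$ in $C^1(\bar V)$. By (4.5) and (4.6),
$$F=\mathcal Tv+F^0-\tilde Le,\qquad \|F^0\|\leq C(AN)^{-s}+C\zeta^{s+1/2}.$$
Hence $\mathsf b=(SP-1)h+S\mathcal RF^0$. By (4.1), the first term has norm at most $(\rho+CA^{-s})N^{-s}$. By (4.4), $E\zeta^{2s+1}=o(N^{-2s})$. The bound on $\mathcal R$ completes the proof. □

Call $J\in L^2(V)^r$ a *flow* for $f\in L^2(V)$ if $-\sum_i\tilde X_i\cdot\nabla J_i=f$ weakly in $V$. Equivalently, $\langle J,\mathcal Tv\rangle=\langle f,v\rangle$ for all $v\in\mathcal H$. Define
$$\mathcal E(f)=\inf\{\langle WJ,J\rangle:J\text{ is a flow for }f\},$$
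$$\|f\|_-=\sup\{\langle f,v\rangle:\ v\in C_c^\infty(V),\ \|\mathcal Tv\|\leq1\}.$$
Then $\mathcal E^{1/2}$ is a seminorm. By the Riesz theorem, $\|f\|_-$ is the least norm of a flow for $f$. Together with Lemma 2.2(2), this gives
$$\mathcal E(f)\leq C_AN^4\|f\|_-^2,\qquad \|f\|_-\leq C\|f\|. \tag{4.7}$$
Put $\phi^x=\phi_N(\cdot-x)$.

**Lemma 4.2.** *Given the first stage, $e$ has mean zero, and*
$$E\|S\mathcal R\tilde Le\|^2_{L^2(U)}\leq\frac{\sigma^2+\max_i\|u_i-\tilde u_i\|_\infty^2}{n-n_0}\int_U\mathcal E(\phi^x)\,dx .$$

*Proof.* The first claim follows from the definition of $\hat u_i$. By independence of the summands, the variance of $\langle J,\tilde Le\rangle$ is at most the displayed fraction times $\sum_i\int(GJ_i)^2/p_i$.

The operator $\Pi=\mathcal T\mathcal R$ is an orthogonal projection for the inner product defined by $W^{-1}$. Hence its $L^2$ adjoint $\Pi^*$ is a contraction for the norm defined by $W$. For any flow $J$ for $\phi^x$,
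$$(S\mathcal R\tilde Le)(x)=\langle J,\Pi\tilde Le\rangle=\langle\Pi^*J,\tilde Le\rangle .$$
Bound the variance, minimize over $J$, and integrate in $x$. □

**5. The variance of the algorithm.** It remains to construct flows of small energy. We do so by spreading $\phi^x$ along the integral curves of constant linear combinations of vector fields. All fields are cut off smoothly outside a neighborhood of $\bar V$.

Let $x\in U$, and let $Z_1,\dots,Z_k$, with $k\geq2$, be fields bounded in $C^1$ and independent at $x$. Write $Z$ for the matrix with columns $Z_j(x)$. For $\tau$ in the ball $B_T\subset\mathbf R^k$, with $T\leq c$, let $\Psi_\tau$ be the time-one map of $\sum_j\tau_jZ_j$, and put $y_\tau=\Psi_\tau(x)$. The variational equations give
$$D\Psi_\tau=\mathrm{Id}+O(T),\qquad \partial y_\tau/\partial\tau_j=Z_j(x)+O(T\|Z_j\|_{C^1}). \tag{5.1}$$
We shall choose $T$ so that, for some $\eta\leq1/2$,
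$$|y_\tau-y_{\bar\tau}-Z(\tau-\bar\tau)|\leq\eta|Z(\tau-\bar\tau)|,\qquad\tau,\bar\tau\in B_T. \tag{5.2}$$
Define
$$f(\tau)=\frac{\tau\,(|\tau|^{-k}-T^{-k})_+}{|S^{k-1}|},\qquad M_j=\int f_j(\tau)\,\phi^x\circ\Psi_{-\tau}\,d\tau,\qquad \chi=\frac1{|B_T|}\int_{B_T}\phi^x\circ\Psi_{-\tau}\,d\tau .$$
Along a ray $\tau=t\omega$, the $t$-derivative of $\phi^x\circ\Psi_{-\tau}$ is $-\sum_j\omega_jZ_j\cdot\nabla(\phi^x\circ\Psi_{-\tau})$. Integration by parts in $t$ therefore gives the exact identity
$$\phi^x=\sum_jZ_j\cdot\nabla M_j+\chi. \tag{5.3}$$
If $Z_j=\sum_ic_{ij}\tilde X_i$ with constants $c_{ij}$, then $(-c_{ij}M_j)_i$ is a flow for $Z_j\cdot\nabla M_j$.

To state the estimates, put $\psi=\phi_A*\Delta\phi$ and $\Xi(\zeta)=1-|B_1|^{-1}\int_{B_1}e^{-\mathrm i\zeta\cdot\tau}d\tau$. Thus $0\leq\Xi\leq2$, $\Xi(\zeta)=O(|\zeta|^2)$, and $\Xi\to1$ at infinity. Let
$$\Gamma=\int\frac{e^{-|\xi|^2}d\xi}{(NT)^{-2}+|Z'\xi|^2},\qquad \mathcal S_j(F)=(2\pi)^{-d}\int F(\xi)\frac{(Z_j(x)\cdot\xi)^2}{|Z'\xi|^4}\,\Xi(NTZ'\xi)^2d\xi .$$

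**Lemma 5.1.** *Under* (5.2),
$$\|M_j\|^2+N^{-2}\|\nabla M_j\|^2\leq CN^{d-2}\Gamma,\qquad \|\chi\|^2\leq\frac{CN^d}{(NT)^k\sqrt{\det Z'Z}}. \tag{5.4}$$
*If moreover $N\to\infty$, while $T$, $\eta$ and $\delta$ tend to zero, then*
$$\|M_j\|^2=N^{d-2}\big(\mathcal S_j(\hat\phi^2)+o(\Gamma)\big),\qquad \|GM_j\|^2=N^{\beta}\big(q_0(x)^2\mathcal S_j(\hat\psi^2)+o(\Gamma)\big). \tag{5.5}$$

*Proof.* The function $\phi^x\circ\Psi_{-\tau}$ is supported within $C/N$ of $y_\tau$. It is bounded by $CN^d$, and its gradient by $CN^{d+1}$. By (5.2), two such supports meet only if $|Z(\tau-\bar\tau)|\leq C/N$. This gives the bound on $\chi$. It also bounds the first expression in (5.4) by $CN^d$ times
$$\iint|f(\tau)||f(\bar\tau)|\,1\{|Z(\tau-\bar\tau)|\leq C/N\}\,d\tau\,d\bar\tau. \tag{5.6}$$
The Bessel kernel with Fourier transform $(T^{-2}+|\zeta|^2)^{-1/2}$ is positive, and is at least $c|\tau|^{1-k}$ on $B_T$ (Stein, 1970, Chapter V). Majorize $|f|$ by a multiple of this kernel, and the indicator by $C\exp(-N^2|Z(\tau-\bar\tau)|^2/4)$. Fourier inversion shows that (5.6) is at most $CN^{-2}\Gamma$. This proves (5.4).

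By (5.1), $|\phi^x\circ\Psi_{-\tau}-\phi^{y_\tau}|\leq CTN^d$. The same overlap bound shows that $M_j$ differs from $M_j^0=\int f_j\phi^{y_\tau}d\tau$ by $o(N^{d-2}\Gamma)$ in squared norm. Moreover,
$$\|M_j^0\|^2=N^d\iint f_j(\tau)f_j(\bar\tau)\,(\phi*\phi)\big(N(y_\tau-y_{\bar\tau})\big)\,d\tau\,d\bar\tau .$$
Replacing $y_\tau-y_{\bar\tau}$ by $Z(\tau-\bar\tau)$ changes this by $O(\eta N^{d-2}\Gamma)$.

The field $f$ is a gradient, and its divergence is the unit mass at zero minus the uniform law on $B_T$. Hence $|\hat f_j(\zeta)|=|\zeta_j|\,\Xi(T\zeta)/|\zeta|^2$. Plancherel's identity gives the first formula in (5.5).

For the second formula, use $\|G\|\leq C_AN^2$ to replace $M_j$ by $M_j^0$. Then
$$G\phi^{y_\tau}=P\tilde L\phi^{y_\tau}=N^{d+2}\big(q_0(x)\,\psi(N(\cdot-y_\tau))+o(1)\big),$$
with a uniform error supported within $C/N$ of $y_\tau$. Repeat the calculation with $\psi$ in place of $\phi$. □

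The first consequence controls the points where the gradients are nearly dependent.

**Lemma 5.2.** *Uniformly in $x\in U$ and $\tilde q\in Q_{\delta_0}$, we have $\mathcal E(\phi^x)\leq C_AN^\beta\log N$. In case* (I), *also*
$$\mathcal E(\phi^x)\leq C_AN^\beta\log\big(2+1/\mu_3(x,\tilde q)\big).$$

*Proof.* Take $Z_j=\tilde Xo_j$, where the $o_j$ are the leading right singular vectors of $\tilde X(x)$. First let $k=2$, and let $T$ be a small constant. Since $\mu_2\geq c$, (5.2) holds and $\Gamma\leq C\log N$. By (5.3), (5.4) and (4.7), $\|\phi^x\|_-^2\leq CN^{d-2}\log N$. This proves the first bound, and also the second when $\mu_3\leq N^{-1/4}$.

If $\mu_3>N^{-1/4}$, take $k=3$ and $T=c\mu_3$. Again (5.2) follows from (5.1). Now $\Gamma\leq C\log(2+1/\mu_3)$ by (2.7), and $\|\chi\|^2\leq CN^{d-3}\mu_3^{-4}\leq CN^{d-2}$. □

The next lemma lets the bracket $B=[\tilde X_1,\tilde X_2]$ act as a weak third experiment. It is a half-derivative estimate of the kind found by Hörmander (1967). We prove it by the commutator method of Kohn (1973), since our fields are only known to be $C^2$.

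**Lemma 5.3.** *For $M\in C_c^1(V)$, we have $\|B\cdot\nabla M\|_-^2\leq C\|M\|\,\|M\|_{H^1}$.*

*Proof.* Let $v\in C_c^\infty(V)$ with $\|\mathcal Tv\|\leq1$, so that $\|v\|\leq C$. Put
$$a=\nabla\cdot(vB)=(\mathcal T_1\mathcal T_2-\mathcal T_2\mathcal T_1)v .$$
Fix a real even smooth cutoff equal to 1 on the unit ball. For $\lambda\geq1$, let $K_\lambda$ be the Fourier multiplier obtained by dilating it by $\lambda$. Let $\kappa_\lambda$ be the convolution kernel of $K_\lambda^2$.

The operator $\mathcal Kv=K_\lambda^2\nabla\cdot(vB)$ has kernel $\nabla\kappa_\lambda(y-z)\cdot B(z)$ and norm at most $C\lambda$. The kernel of $\tilde X_i\cdot\nabla\mathcal K-\mathcal K\mathcal T_i$ is obtained by applying $\tilde X_i(y)\cdot\nabla_y+\tilde X_i(z)\cdot\nabla_z$ to that of $\mathcal K$. It is bounded by
$$C|y-z|\,|\nabla^2\kappa_\lambda(y-z)|+C|\nabla\kappa_\lambda(y-z)| .$$
Young's inequality gives $\|\tilde X_i\cdot\nabla\mathcal Kv\|\leq C\lambda$. Therefore
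$$\|K_\lambda a\|^2=\langle\mathcal T_1v,\tilde X_2\cdot\nabla\mathcal Kv\rangle-\langle\mathcal T_2v,\tilde X_1\cdot\nabla\mathcal Kv\rangle\leq C\lambda .$$
Splitting $M$ into dyadic frequency bands, we obtain
$$|\langle B\cdot\nabla M,v\rangle|=|\langle M,a\rangle|\leq C\sum_{\lambda=1,2,4,\dots}\lambda^{1/2}\min\big(\|M\|,\lambda^{-1}\|M\|_{H^1}\big).$$
The sum is at most $C(\|M\|\|M\|_{H^1})^{1/2}$. □

**Proposition 5.4.** *Under* (A2) *and* (A3),
$$\lim_{\delta\to0}\limsup_n\sup_{\tilde q\in Q_\delta}\frac{\int_U\mathcal E(\phi^x)dx}{N^\beta\Lambda_n}\leq\mathcal I(p)\Big(\int_0^\infty\hat\phi(t)^2\hat\phi(t/A)^2t^{\beta-1}dt+CA^{-2}\Big).$$

*Proof.* It suffices to consider arbitrary sequences $\delta_n\to0$ and $\tilde q\in Q_{\delta_n}$. By Lemmas 5.2 and 2.2(3), the functions $\mathcal E(\phi^x)/(N^\beta\Lambda_n)$ are bounded in $L^2(U)$, hence uniformly integrable. So we need only bound their upper limit for almost every fixed $x$.

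Take $T=(\log N)^{-1/4}$. In each case we choose fields for which (5.1) implies (5.2) with $\eta=O(T)$. We then show that, for radial Schwartz functions $F\geq0$,
$$\Lambda_n^{-1}\sum_j\mathcal S_j(F)\to(2\pi)^{-d}\gamma(x,p(x))\int_0^\infty F(t)t^{d-3}dt. \tag{5.7}$$

*Case* (I). For almost every $x$, the matrix $X(x)$ has rank $k\geq3$. Let $D=\operatorname{diag}(p_i(x)^{1/2})$. Let the columns of $O$ be an orthonormal basis of the row space of $X(x)D$, and take for the $Z_j$ the columns of $\tilde XDO$. Then $Z$ tends to a matrix of rank $k$, and
$$|Z'\xi|^2\to\sum_ip_i(x)(X_i(x)\cdot\xi)^2 .$$
Since $k\geq3$, the functions $|Z'\xi|^{-2}$ are bounded in $L^{5/4}(F\,d\xi)$. This gives (5.7), and likewise $\Gamma=O(1)$. By (5.4), $\|\chi\|^2=o(N^{d-2})$.

*Case* (III). Take $k=2$ and $Z_j=p_j(x)^{1/2}\tilde X_j$. Use as coordinates $\zeta=(Z_1(x)\cdot\xi,Z_2(x)\cdot\xi)$ and the component $\xi^\perp$ orthogonal to both vectors. Then
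$$d\xi=d\zeta\,d\xi^\perp/|Z_1(x)\wedge Z_2(x)| .$$
The integral of $F\,\Xi(NT\zeta)^2|\zeta|^{-2}$ in $\zeta$ equals $2\pi F(\xi^\perp)\log(NT)+O(1)$, with an error decaying rapidly in $\xi^\perp$. Integration in $\xi^\perp$ gives (5.7) with $\theta=1$. Also $\Gamma=O(\log N)$ and $\|\chi\|^2=O(N^{d-2}\sqrt{\log N})$.

*Case* (II). For almost every $x$, the vectors $X_1,X_2,[X_1,X_2]$ are independent. Take $Z_1,Z_2$ as in case (III), and add $Z_3=N^{-1/2}B$. Condition (5.2) holds because the error for $j=3$ in (5.1) also carries the factor $N^{-1/2}$. In the same coordinates, with $b=B(x)\cdot\xi^\perp$,
$$|Z'\xi|^2=(1+o(1))\big(|\zeta|^2+b^2/N\big).$$
For $b\neq0$, the factor $\Xi$ tends to 1 uniformly in $\zeta$, and
$$\int_{|\zeta|\leq1}\frac{d\zeta}{|\zeta|^2+b^2/N}=\pi\log N+O\big(1+|\log|b||\big).$$
Since $\log|b|$ is locally integrable in $\xi^\perp$, this gives (5.7) with $\theta=1/2$, and $\Gamma=O(\log N)$. By (5.4), $\|\chi\|^2=O(N^{d-5/2}T^{-3})$.

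The third field is not an actual experiment, so its term in (5.3) must be estimated separately. The identity $\int_{\mathbf R^2}a^2(|\zeta|^2+a^2)^{-2}d\zeta=\pi$ shows that $\mathcal S_3(F)=O(1)$. Thus $\|M_3\|^2=o(N^{d-2}\log N)$ by (5.5). Lemma 5.3 and (5.4) give
$$\|Z_3\cdot\nabla M_3\|_-^2\leq CN^{-1}\|M_3\|\|M_3\|_{H^1}=o(N^{d-2}\log N).$$

*Conclusion.* By (4.7), the term $\chi$ in (5.3) has energy $o(N^\beta\Lambda_n)$ in every case. So does the third term in case (II). The remaining terms have the flow $J=-DOM$ in case (I), and $J_i=-p_i(x)^{1/2}M_i$, $i=1,2$, otherwise. Its support shrinks to $x$. By continuity of $p$,
$$\langle WJ,J\rangle\leq(1+o(1))\sum_j\|GM_j\|^2+CA^{-2}N^4\sum_j\|M_j\|^2,$$
with $C$ independent of $x$. Insert (5.5) and (5.7), noting that $\hat\psi(t)^2=t^4\hat\phi(t)^2\hat\phi(t/A)^2$, and integrate over $x$. □

**Theorem 5.5.** *Assume* (A2) *and* (A3), *and let the noise be i.i.d. with mean zero and variance $\sigma^2$. For every regular $p$ and every $\eta>0$, one can choose $\phi$ and $A$ so that the estimator* (4.3) *satisfies*
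$$\limsup_{\delta\to0}\ \limsup_n\ \sup_{q\in Q_\delta}\frac{E_q\|\hat q-q\|^2_{L^2(U)}}{\mathcal P_n(\mathcal I(p))}\leq1+\eta .$$

*Proof.* The two terms in Lemma 4.1 are orthogonal in mean square. By Lemmas 4.1 and 4.2 and Proposition 5.4, the risk is at most
$$(\rho+CA^{3-s})^2N^{-2s}+\nu_nN^\beta\Big(\int_0^\infty\hat\phi(t)^2\hat\phi(t/A)^2t^{\beta-1}dt+CA^{-2}\Big)+o(N^{-2s}),$$
as $n\to\infty$ and then $\delta\to0$. Choose $\phi$ as described after (4.1), and then take $A$ large. Since $s\geq4$, the result follows from (2.6). □

By Lemma 2.2, $\mathcal I(p)$ can be made arbitrarily close to $\mathcal I^*$. Thus Theorems 3.4 and 5.5 prove Theorem 2.1.

**6. Generic experiments and the amount of data.** We now show that case (I) is the typical one. Runge approximation was combined with a general position argument by Alberti and Capdeboscq (2022) to obtain gradients of full rank. Our condition is weaker, and three inputs suffice in every dimension $d\geq3$.

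**Theorem 6.1.** *Let $r\geq3$, and let $q_0$ and the $g_i$ be as in* (A2). *There is an integer $K$ such that* (A3) *holds, in case* (I), *for Lebesgue almost every $r$-tuple of polynomials $b_1,\dots,b_r$ of degree at most $K$.*

*Proof.* We claim that, for $x\in\Omega$, the gradients at $x$ of the solutions of $L_0v=0$ with smooth boundary values span $\mathbf R^d$. Suppose that a vector $a$ is orthogonal to all of them. By Green's formula, the Dirichlet solution of $L_0w=a\cdot\nabla\delta_x$ has zero conormal derivative. Unique continuation (Aronszajn, 1957) shows that $w$ vanishes on $\Omega\setminus\{x\}$. If $w$ were a nonzero distribution supported at $x$, then $L_0w$ would have order at least two. Hence $w=0$ and $a=0$.

Polynomials are dense in $C(\partial\Omega)$. By the maximum principle, interior estimates and compactness, those of some fixed degree $K$ give spanning gradients at every point near $\bar U$. The map $(x,b_1,b_2,b_3)\mapsto(X_1,X_2,X_3)(x)$ is then a submersion into the $d\times3$ matrices.

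By the parametric transversality theorem (Hirsch, 1976), for almost all inputs the map of $x$ alone is transversal to each manifold of matrices of fixed rank. Those of rank at most one have codimension at least $2(d-1)>d$, so they are avoided. At a matrix of rank two, some $3\times3$ minor has a nonzero differential, and this minor vanishes on the manifold of rank two. Transversality therefore gives it a nonzero gradient in $x$. Adding further columns preserves both requirements. □

Let $n(e,\delta)$ be the least sample size for which some scheme has risk at most $e^2$ throughout $Q_\delta$. Since $R_n(\delta)$ is nonincreasing in $n$, Theorem 2.1 can be inverted.

**Corollary 6.2.** *Under* (A1)–(A3), *the sample size $n=n(e,\delta)$ satisfies*
$$\frac n{\Lambda_n}\sim\sigma^2\mathcal I^*\,\frac{s}{s+\beta}\,\big((2s+\beta)\rho^2\big)^{\beta/(2s)}\,(\beta e^2)^{-1-\beta/(2s)},$$
*in the sense that the upper and lower limits of the ratio, as $e\to0$, tend to 1 as $\delta\to0$.*

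The optimal density (2.4) does not depend on $s$, $\rho$ or $\sigma$. For two experiments, it divides the readings equally and places them with density proportional to $q_0|\nabla u_1\wedge\nabla u_2|^{-1/2}$ on $U$.

In Example 2, $X_1=(1,0,0)'$ and $X_2=(tx_3,1,tx_1)'$, so that $[X_1,X_2]=(0,0,t)'$. Thus $t=0$ falls under (III), and every $t\neq0$ falls under (II). By Corollary 6.2, the ratio of the sample sizes needed for $t\neq0$ and for $t=0$ tends to
$$\frac12\Big(\frac1{|U|}\int_U(1+t^2x_1^2)^{-1/4}dx\Big)^2 .$$
This tends to $1/2$ as $t\to0$.

REMARK: The results are local and asymptotic. As usual in nonlinear design, the density and the algorithm use the nominal value $q_0$. In Example 2, the limit of high accuracy is taken before $t\to0$. Planar domains, a single experiment, and pairs whose gradients become dependent are not covered.

## REFERENCES

Alberti, G.S., and Y. Capdeboscq (2022). Combining the Runge approximation and the Whitney embedding theorem in hybrid imaging. *Int. Math. Res. Not.*, 4387–4406.

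Alexanderian, A., N. Petra, G. Stadler, and O. Ghattas (2016). A fast and scalable method for A-optimal design of experiments for infinite-dimensional Bayesian nonlinear inverse problems. *SIAM J. Sci. Comput.*, **38**, A243–A272.

Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, **36**, 235–249.

Bal, G., and G. Uhlmann (2013). Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.*, **66**, 1629–1652.

Banks, H.T., and B.G. Fitzpatrick (1990). Statistical methods for model comparison in parameter estimation problems for distributed systems. *J. Math. Biol.*, **28**, 501–527.

Cavalier, L., and A.B. Tsybakov (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields*, **123**, 323–354.

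Efromovich, S. (2007). Sequential design and estimation in heteroscedastic nonparametric regression. *Sequential Anal.*, **26**, 3–25.

Golubev, G.K., and R.Z. Khasminskii (1999). A statistical approach to some inverse problems for partial differential equations. *Problems Inform. Transmission*, **35**, 136–149.

Hirsch, M.W. (1976). *Differential Topology.* Springer, New York.

Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.*, **119**, 147–171.

Ito, K., and K. Kunisch (1994). On the injectivity and linearization of the coefficient-to-solution mapping for elliptic boundary value problems. *J. Math. Anal. Appl.*, **188**, 1040–1066.

Kohn, J.J. (1973). Pseudo-differential operators and hypoellipticity. *Proc. Sympos. Pure Math.*, **23**, 61–69.

Liu, Y., X. Chang, and Q. Hu (2026). Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290.

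Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Ann. Probab.*, **11**, 393–402.

Nickl, R., and G.P. Paternain (2021). On some information-theoretic aspects of non-linear statistical inverse problems. arXiv:2107.09488.

Nickl, R., S. van de Geer, and S. Wang (2020). Convergence rates for penalized least squares estimators in PDE constrained regression problems. *SIAM/ASA J. Uncertain. Quantif.*, **8**, 374–413.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

Richter, G.R. (1981). An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.*, **41**, 210–221.

Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.

Uciński, D. (2005). *Optimal Measurement Methods for Distributed Parameter System Identification.* CRC Press, Boca Raton.

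Wang, S. (2026). Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.

Yin, G., and B.G. Fitzpatrick (1992). On invariance principles for distributed parameter identification algorithms. *Informatica*, **3**, 98–118.
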